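# Exponential Convergence for Supervised Matrix Factorization at Every Noise Level, Rank and Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised matrix factorization (SMF) fits a low-rank factorization and a logistic classifier jointly. The known guarantee of convergence to its global optimum needs a condition number below 3 and, for the unconstrained problem, noiseless data. We study low-rank signals in Gaussian noise, with dimension proportional to the sample size. We determine the exact limit of the global optimum for feature-based and filter-based SMF, for every fixed rank, number of classes, noise level and choice of positive tuning parameters. When the latent factors are conditionally Gaussian with a known law, we give an algorithm whose objective value converges exponentially fast to this optimum. The main step shows that SMF always satisfies the replicon stability condition, which must be assumed for general nonconvex losses. We also prove that SMF can classify better than chance at noise levels where factorizing first and classifying afterwards cannot.

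## 1 Introduction

A classifier for high-dimensional data is often trained on a few latent factors. Unsupervised factorization chooses these factors by variance, so it can miss the directions that carry the label. *Supervised matrix factorization* (SMF) chooses the factors and the classifier together, by minimizing a weighted sum of reconstruction error and classification loss [1, 3, 4]. In the *feature-based* model (SMF-H) the classifier reads the code of a sample. In the *filter-based* model (SMF-W) it reads the projection of the sample on the factors.

Lee, Lyu and Yao [1] proposed that the nonconvexity of this problem is benign. They lift it to a convex objective with a rank constraint. They prove that projected gradient descent converges exponentially to a global minimizer if the lifted objective has condition number below 3 and a stationary point of low rank. Without additional constraints, such a point exists only when the data matrix itself has low rank. On noisy data their bound has an additive error, which they show to be small when the noise variance tends to zero with the sample size. This leaves open whether SMF can be solved globally on noisy data, with tuning parameters chosen for statistical reasons.

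**Contributions.** We answer this question for low-rank signals in Gaussian noise.

- We find the limit of the global minimum of both models (Theorem 3.3(i)). There is no assumption on conditioning, spectral gaps or signal strength, and the fitted rank may be misspecified.
- For conditionally Gaussian latent factors, we give a message passing algorithm that reaches this minimum at an exponential rate (Theorem 3.3(ii)).
- We identify the reason. Convexity of the loss and freedom to rescale the classifier force the replicon condition at the optimum, at every rank (Theorem 3.4).
- We characterize the estimation and test performance of all near-minimizers, and show that supervision detects signals below the detection threshold of PCA (Theorem 4.1, Corollary 4.2).

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The set of $p\times r$ matrices with orthonormal columns is $\mathrm{St}(p,r)$, and $[A\,\|\,B]$ denotes vertical stacking. For a random vector $V$, $\mathrm{span}(V)$ is the span of its coordinates in $L^2$. Orthogonality of random variables is meant in $L^2$. Constants $C$ do not depend on the sample size $n$. "With high probability" means with probability tending to one.

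### 1.2 Model setup

We observe features $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$, labels $y_i\in\{0,\dots,\kappa\}$ and auxiliary features $x_i'\in\mathbb R^q$. Put $z_i=(y_i,x_i')$. The classification loss is
$$\ell(y,a)=\log\Big(1+\sum_{c=1}^\kappa e^{a_c}\Big)-\sum_{c=1}^\kappa \mathbf 1_{\{y=c\}}a_c .$$
SMF minimizes, over $W\in\mathbb R^{p\times r}$, $H=[h_1,\dots,h_n]\in\mathbb R^{r\times n}$, $\beta\in\mathbb R^{r\times\kappa}$ and $\gamma\in\mathbb R^{q\times\kappa}$,
$$F=\sum_{i=1}^n\ell(y_i,a_i+\gamma^Tx_i')+\xi\|X-WH\|^2+n\lambda\|\gamma\|^2+\begin{cases}n\lambda\|W\beta\|^2&\text{(SMF-W)},\\ \lambda\|\beta^TH\|^2&\text{(SMF-H)}.\end{cases}\tag{1}$$
Here $a_i=\beta^TW^Tx_i$ for SMF-W and $a_i=\beta^Th_i$ for SMF-H. These are the regularized objectives of [1] without extra constraints. Each penalty is scaled to have order $n$, like the loss.

The data have a $d$-dimensional signal subspace with an unknown frame $U\in\mathrm{St}(p,d)$. With $U_\perp$ an orthonormal basis of its complement,
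$$x_i=Uf_i+U_\perp g_i,\qquad g_i\sim N(0,I_{p-d}).\tag{2}$$
The pairs $(z_i,f_i)$ are i.i.d. copies of $(z,f)$, and the $g_i$ are i.i.d. and independent of them. Unit noise variance is no restriction, since the features, $\xi$ and $\lambda$ can be rescaled. We let $p/n\to\delta\in(0,\infty)$ and keep everything else fixed.

### 1.3 Related works

Besides [1], the closest analysis of SMF is [2], which studies block coordinate descent and the local landscape. For general rank-constrained problems, Zhang [5] obtains sharp conditions for global linear convergence of projected gradient descent. These conditions also require a low-rank unconstrained minimizer and a bound on the condition number.

We match a Gaussian comparison bound with approximate message passing (AMP). This strategy is due to Montanari and Richard [6], who used it for rank-one nonnegative PCA. Vilucchio et al. [7] apply it to nonconvex single-index losses and assume the replicon condition. Montanari and Saeed [8] prove landscape trivialization for such losses when $n/p$ is large enough. The replica-symmetric description can fail for other losses; see [9]. To our knowledge, the replicon condition had not been established for logistic SMF.

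The comparison bound is not our contribution. Its rank-one form is essentially the Wasserstein bound of [10], and an asymptotic matrix Gordon inequality appears in [11]. Appendix D proves the version we need, using overlap symmetry [15], Mourrat's contact-point method [16] and the argument behind Talagrand's positivity principle [17]. The deduction of AMP convergence from stability follows Bolthausen [12].

## 2 Methods

### 2.1 Sketch of key idea

Write $W$ as an element of $\mathrm{St}(p,r)$ times an $r\times r$ matrix, and minimize over $H$. This gives
$$\inf F=\xi\|X\|^2+n\min_{W\in \mathrm{St}(p,r),\,\theta}\mathcal E_n(W,\theta),\qquad \mathcal E_n(W,\theta)=\frac1n\sum_{i=1}^n\psi_\theta(z_i,W^Tx_i),\tag{3}$$
where $\psi_\theta(z,s)=c_\theta(z,s)-\xi\|s\|^2$ and
$$c_\theta(z,s)=\lambda\|\gamma\|^2+\begin{cases}\ell(y,\beta^Ts+\gamma^Tx')+\lambda\|\beta\|^2&\text{(SMF-W)},\\[2pt] \displaystyle\min_{(a,h)\in\mathcal A}\ \ell(y,a+\gamma^Tx')+\lambda\|a\|^2+\xi\|h-s\|^2&\text{(SMF-H)}.\end{cases}\tag{4}$$
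For SMF-W, $\theta=(\beta,\gamma)$. For SMF-H, $\theta=(\mathcal A,\gamma)$, where $\mathcal A$ is an $r$-dimensional subspace of $\mathbb R^\kappa\times\mathbb R^r$. A matrix $\beta$ corresponds to the graph $\{(\beta^Th,h)\}$, and graphs are dense among these subspaces. In both models $c_\theta$ is convex in $s$.

**The limit problem.** Let $Z\sim N(0,I_r)$ be independent of $(z,f)$. For $w=[m\,\|\,R]\in\mathrm{St}(d+r,r)$ and a random vector $\Xi\in\mathbb R^r$, put
$$Q=R^TR=I-m^Tm,\qquad \Omega=m^Tf+R^TZ,\qquad \Delta=R^T\Xi,\qquad S=\Omega+\Delta .$$
If $W$ is fixed in advance and $U^TW=m$, then $W^Tx$ has the law of $\Omega$. The displacement $\Delta$ describes the effect of choosing $W$ after seeing the data. Define
$$\Phi(\theta,w,\Xi)=\mathbb E\big[c_\theta(z,S)-\xi\|\Omega\|^2-2\xi\,\Omega^T\Delta\big]-\xi\delta\operatorname{tr}Q,$$
$$\Phi^*(\theta,m)=\min_{\mathbb E\,\Xi\Xi^T\preceq\delta I}\Phi(\theta,w,\Xi),\qquad P_r=\min_{\theta,m}\Phi^*(\theta,m).\tag{5}$$
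The inner problem is convex, and by rotation invariance its value depends on $w$ only through $m$. We also set $P_0=\min_\gamma\{\mathbb E\,\ell(y,\gamma^Tx')+\lambda\|\gamma\|^2\}$.

Gaussian comparison shows that $\min\mathcal E_n\ge P_r-o_P(1)$. The difficulty is to attain this bound. At a suitable optimum, $\Delta$ is a function of $(z,\Omega)$ with Jacobian $J$ in $\Omega$. AMP attains the bound if the map
$$\mathcal L(D)=\delta^{-1}\mathbb E[JDJ^T]\tag{6}$$
on symmetric matrices has spectral radius below one. This is the *replicon condition*.

To see why SMF satisfies it, take SMF-W with $r=1$ and $m=0$. Then $S=Z+\Delta$, $\mathbb E\Delta^2=\delta$, and $\xi S-c'(S)/2=\Gamma\Delta$ for a multiplier $\Gamma>\xi$. Convexity of $c$ gives
$$-1<J\le J_+:=\xi/(\Gamma-\xi).$$
Optimality of the scale of $\beta$ gives $\mathbb E[Sc'(S)]=-2\lambda\beta^2\le0$, that is, $\xi\,\mathbb ES^2\le\Gamma\,\mathbb E[S\Delta]$. With $j=\mathbb EJ=\mathbb E[Z\Delta]$, this reads $J_+(1+j)\le j+\delta$. Since $(J+1)(J_+-J)\ge0$,
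$$\mathbb EJ^2\le J_+(1+j)-j\le\delta ,$$
with strict inequality if $\beta\ne0$. The calculation holds for all $\xi$, $\lambda$ and $\delta$. Appendix A proves the matrix version, with signal, for both models.

### 2.2 Algorithm

A principal component of pure noise has variance $e_+=(1+\sqrt\delta)^2$. Call a rank $j\ge1$ *essential* if
$$P_j<P_{j-1}-\xi e_+ .\tag{7}$$
Let $r_*$ be the smallest minimizer of $P_j+j\xi e_+$ over $0\le j\le r$. Then $r_*$ is zero or essential.

At an essential rank, Lemma A.2 provides a minimizer $(\beta,\gamma,m,R)$ of (5) and a matrix $\Gamma\succ\xi I$ such that $\Delta=\eta(z,\Omega)$, where
$$\eta(z,\omega)=\arg\min_{v}\ \psi_\theta(z,\omega+v)+v^T\Gamma v .\tag{8}$$
This minimization is strongly convex. Put $J=\partial_\omega\eta(z,\Omega)$ and $\bar J=\mathbb EJ$. We use these objects at rank $r_*$. They do not depend on $n$ or $U$.

> **Algorithm 1 (Message passing for SMF).**
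>
> **Input:** $X$, $(z_i)_{i\le n}$, the law of $(z,f)$, and an iteration count $t$.
>
> 1. Compute $\hat U$ by Algorithm 2. Set $W^0=\hat Um+p^{-1/2}G_0R$, where $G_0$ is a fresh standard Gaussian $p\times r_*$ matrix. Set $\Delta^{-1}=0$.
> 2. For $j=0,\dots,t-1$, applying $\eta$ row by row, set
> $$\Delta^j=\eta(z,\;X^TW^j-\Delta^{j-1}),\qquad W^{j+1}=p^{-1}X\Delta^j-\delta^{-1}W^j\bar J^T .$$
> 3. Set $W=W^t((W^t)^TW^t)^{-1/2}$. Append the top $r-r_*$ left singular vectors of $(I-WW^T)X$ to $W$, and as many zero rows to $\beta$.
>
> **Output:** $W,\beta,\gamma$, and the $H$ that minimizes (1) given these.

If $r_*=0$, steps 1 and 2 are skipped and $\gamma$ attains $P_0$.

In this regime $U$ cannot be estimated consistently. The initialization only needs a frame that relates to the data as $U$ does. We obtain one by aligning a simulated data set with the observed one. Let $\phi(z)\in\mathbb R^{\kappa+1+q}$ consist of the one-hot encoding of $y$ followed by $x'$.

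> **Algorithm 2 (Initialization).**
>
> 1. Fix any $\tilde U\in\mathrm{St}(p,d)$. Simulate $\tilde X$ from (2) with frame $\tilde U$, conditionally on the observed $z_i$.
> 2. Let $B$ be an orthonormal basis of the column space of $[\phi(z_1),\dots,\phi(z_n)]^T$, and $B_\perp$ one of its complement. Put $A=XB/\sqrt n$ and $Y=XB_\perp/\sqrt n$. Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $(YY^T)^{1/2}$, with eigenvectors $u_j$. Define $\tilde A,\tilde Y,\tilde\sigma_j,\tilde u_j$ from $\tilde X$ in the same way.
> 3. Let $\varepsilon=n^{-1/20}$ and draw $\tau$ uniformly from $(0,1)$. Cut $[0,\infty)$ at the points $\varepsilon(\tau+l)$, $l=0,1,\dots$. Group the indices $j$ by the interval containing $\sigma_j$.
> 4. For each group $I$, with $u_I=[u_j]_{j\in I}$, find an orthogonal $O_I$ minimizing $\|u_I^TA-O_I\tilde u_I^T\tilde A\|$.
>
> **Output:** $\hat U=O\tilde U$, where $O=\sum_Iu_IO_I\tilde u_I^T$.

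Initialization and the final step use singular value decompositions of total cost $O(n^3)$. Each iteration costs $O(npr)$, plus $n$ strongly convex problems of dimension at most $r$.

## 3 Global convergence guarantee

**Assumption 3.1** (Signal plus noise). The data follow (2), all moments of $(x',f)$ are finite, and $\mathbb E ff^T\succeq I_d$.

**Assumption 3.2** (Gaussian latent factors). Given $z$, $f\sim N(M_0\phi(z),\,I+\Sigma)$ for a fixed matrix $M_0$ and a fixed $\Sigma\succeq0$.

The inequality in Assumption 3.1 holds whenever $x=Ub+\varepsilon$ with standard Gaussian noise $\varepsilon$ independent of $b$. The assumption therefore covers both generative models of [1] when their latent coordinates are i.i.d. from a fixed law with finite moments. Assumption 3.2 is a latent factor model for discriminant analysis (cf. [18]). It allows strong nuisance factors that are unrelated to the label.

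**Theorem 3.3** (Exponential convergence). *Fix any $r,\kappa\ge1$, $q\ge0$ and $\xi,\lambda,\delta>0$. Consider SMF-W or SMF-H under Assumption 3.1.*

**(i)** *$n^{-1}(\inf F-\xi\|X\|^2)\to P_r$ in probability.*

**(ii)** *Suppose Assumption 3.2 also holds. Let $F_t$ be the objective value of the output of Algorithm 1 after $t$ iterations. There are $C<\infty$ and $\rho\in(0,1)$ such that, for every $t\ge1$,*
$$\lim_{n\to\infty}\mathbb P\Big(\frac{F_t-\inf F}{n}\le C\rho^t\Big)=1 .$$
*Without Assumption 3.2, the same conclusion holds if $\hat U$ is replaced by $U$.*

The total classification loss and the variance explained by $r$ factors are both of order $n$. Thus $O(\log(1/\epsilon))$ iterations give accuracy $\epsilon$ per sample. The theorem rests on the following property of the limit problem.

**Theorem 3.4** (Replicon condition). *Under Assumption 3.1, at every essential rank, the map (6) for the minimizer of Lemma A.2 has spectral radius less than one.*

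Appendix A proves Theorem 3.4. Appendices B and C analyze the iteration and the initialization, Appendix D gives the lower bound, and Appendix E combines them.

## 4 Statistical estimation guarantee

The limit problem also describes the SMF estimator itself, however it is computed. Let $\mathcal M$ be the compact set of minimizers $(\theta,m)$ of $\Phi^*$.

**Theorem 4.1** (Estimation and prediction). *Under Assumption 3.1, suppose $\mathcal E_n(\hat W,\hat\theta)\le\min\mathcal E_n+o_P(1)$, and put $\hat m=U^T\hat W$. Then the distance from $(\hat\theta,\hat m)$ to $\mathcal M$ tends to zero in probability. Given the training data, a fresh pair $(z,\hat W^Tx)$ has the law of $(z,\ \hat m^Tf+(I-\hat m^T\hat m)^{1/2}Z)$.*

In the experiments of [1], SMF outperforms logistic regression on unsupervised factors. The next result proves a separation of this kind.

**Corollary 4.2** (Classification below the PCA threshold). *Let $r=\kappa=1$ and $q=0$. Let $y$ be uniform on $\{0,1\}$ and, given $y$, let $x\sim N((2y-1)\mu u,\,I_p)$, where $\|u\|=1$ and $0<\mu\le\delta^{1/4}$.*

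**(i)** *A linear classifier on the top principal component has test accuracy tending to $1/2$.*

**(ii)** *Suppose*
$$\xi\,(\sqrt\delta-\mu^2)<\frac{\mu^2+\delta}{2(1+\sqrt\delta)^2+16\lambda}.$$
*Then there is $\epsilon_0>0$ such that, with high probability, every global minimizer of SMF-W has test accuracy at least $1/2+\epsilon_0$.*

## 5 Conclusion and Limitations

For low-rank signals in Gaussian noise, the global optimum of SMF has an exact limit for all positive tuning parameters. With Gaussian latent factors it can be reached exponentially fast, without a small condition number or a small noise level.

The guarantees take $n\to\infty$ with the rank and the iteration count fixed, and $C$ and $\rho$ depend on the model. The algorithm uses the law of $(z,f)$, though not the signal subspace. For non-Gaussian latent factors we prove the limit formula but give no initialization from the data. We do not treat correlated noise or constraints such as nonnegativity, and we make no claim about projected gradient or block coordinate descent. We report no experiments.

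## References

1. J. Lee, H. Lyu, W. Yao. Exponentially convergent algorithms for supervised matrix factorization. NeurIPS, 2023. arXiv:2311.11182.
2. J. Lee, H. Lyu, W. Yao. Supervised matrix factorization: local landscape analysis and applications. ICML, 2024.
3. J. Mairal, F. Bach, J. Ponce, G. Sapiro, A. Zisserman. Supervised dictionary learning. NeurIPS, 2008.
4. A. Ritchie, L. Balzano, D. Kessler, C. Sripada, C. Scott. Supervised PCA: a multiobjective approach. arXiv:2011.05309.
5. T. Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704.
6. A. Montanari, E. Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. arXiv:1406.4775.
7. M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.
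8. A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
9. A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.
10. A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.
11. A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278.
12. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
13. A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. Inf. Inference, 2013.
14. C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. arXiv:2109.11905.
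15. D. Panchenko. Free energy in the Potts spin glass. Ann. Probab., 2018.
16. J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. Probab. Math. Phys., 2021.
17. D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.
18. X. Bing, M. Wegkamp. Optimal discriminant analysis in high-dimensional latent factor models. Ann. Statist., 2023.
19. F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. J. Multivariate Anal., 2012.
20. H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. Comm. Math. Phys., 1981.
21. R. T. Powers, E. Størmer. Free states of the canonical anticommutation relations. Comm. Math. Phys., 1970.

## A The limit problem and proof of Theorem 3.4

The zero classifier gives $c_\theta\equiv\log(\kappa+1)$. We may therefore restrict $\|\gamma\|^2$, and for SMF-W also $\|\beta\|^2$, to be at most $1+\lambda^{-1}\log(\kappa+1)$. This makes the parameter set compact, and the restriction is inactive at minimizers.

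On this set, $c_\theta(z,\cdot)$ is $C^2$ and
$$0\preceq\nabla^2c_\theta\preceq CI,\qquad \|\nabla c_\theta(z,0)\|\le C .$$
Also $c_\theta(z,s)$ is Lipschitz in $\theta$ with constant $C(1+\|s\|^2+\|x'\|^2)$. These facts follow from the boundedness of $\nabla\ell$ and $\nabla^2\ell$. For SMF-H, first write $\mathcal A$ as the range of $[B_1\,\|\,B_2]$ with $\lambda B_1^TB_1+\xi B_2^TB_2=I$, which makes the inner problem in (4) uniformly strongly convex.

By Jensen's inequality we may take $\Xi$ to be a function of $(z,f,Z)$, and we do so. The functional $\Phi$ is convex and continuous in $\Xi$. It is Lipschitz in $(\theta,w)$, uniformly over feasible $\Xi$. Hence $\Phi^*$ is continuous, and minimizers exist by weak compactness. With the slack $\Sigma_0=\delta Q-\mathbb E\Delta\Delta^T$, which satisfies $0\preceq\Sigma_0\preceq\delta I$,
$$\Phi=\mathbb E\,\psi_\theta(z,S)-\xi\operatorname{tr}\Sigma_0 .\tag{9}$$

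Deleting a column of $w$ gives a feasible point of rank $r-1$. Indeed, the remaining columns of $R$ lie in an $(r-1)$-dimensional subspace, and we project $Z$ and $\Xi$ on it.

**Lemma A.1.** *Let $r$ be essential, and consider a minimizer whose parameter $\theta$ is given by a matrix $\beta$. If $v$ is a unit vector with $\beta^Tv=0$, then $mv\neq0$ and $\mathbb E(v^TS)^2>0$.*

*Proof.* The function $c_\theta$ does not depend on $v^Ts$. Rotate $v$ to the last coordinate and delete that column. By (9),
$$P_{r-1}\le P_r+\xi\big[\mathbb E(v^TS)^2+v^T\Sigma_0v\big].$$
If $v^TS=0$, the bracket is at most $\delta$. If $mv=0$, it equals $1+2\mathbb E[(v^T\Omega)(v^T\Delta)]+\delta\le e_+$. Either case contradicts (7). ∎

**Lemma A.2.** *Let $r$ be essential. There is a minimizer of (5) for which $\theta$ is given by a pair $(\beta,\gamma)$, $R$ is invertible, and $\Delta=\eta(z,\Omega)$ for some $\Gamma\succ\xi I$. Moreover,*
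$$\mathbb E\Delta\Delta^T=\delta Q,\qquad \mathbb E f\Delta^T=m(\bar J^T+\delta I),\qquad \Gamma\bar J=\Lambda-\delta\Gamma,\tag{10}$$
*where*
$$\Lambda=\xi\,\mathbb ESS^T+\lambda\beta\beta^T\ \ \text{(SMF-W)},\qquad \Lambda=(\delta/\xi)\,\Gamma Q\Gamma\ \ \text{(SMF-H)}.\tag{11}$$
*For SMF-W, every minimizer has these properties.*

*Proof.* **Step 1: First-order conditions.** At any minimizer put $V=\xi S-\frac12\nabla c_\theta(z,S)$. The convex problem in $\Xi$ is strictly feasible. So there is a multiplier $\tilde K\succeq0$ with
$$RV=(\xi RR^T+\tilde K)\,\Xi,\qquad \tilde K(\delta I-\mathbb E\,\Xi\Xi^T)=0.\tag{12}$$
The range of $\xi RR^T+\tilde K$ contains that of $R$. Hence $\Delta=R^T\Xi$ is a linear function of $V$.

Stationarity in $w$ gives a symmetric matrix $\Lambda$ with
$$\mathbb E fV^T=m\Lambda,\qquad \mathbb E(Z+\Xi)V^T+\xi(\delta I-\mathbb E\,\Xi\Xi^T)R=R\Lambda .\tag{13}$$
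Multiplying by $m^T$ and $R^T$ respectively and adding gives $\Lambda=\mathbb ESV^T+\xi\Sigma_0$.

For SMF-W, stationarity in $\beta$ reads $\mathbb E[S\,\nabla\ell^T]=-2\lambda\beta$, and $\nabla c_\theta=\beta\nabla\ell$. For SMF-H, let $(a,h)$ attain (4) at $s=S$, so that $V=\xi h$. Perturbing $\mathcal A$ by the maps $(a,h)\mapsto(a,h+\epsilon Bh)$, for arbitrary matrices $B$, gives $\mathbb E(S-h)h^T=0$. Thus
$$\mathbb ESV^T=\xi\,\mathbb ESS^T+\lambda\beta\beta^T\ \ \text{(SMF-W)},\qquad \mathbb ESV^T=\xi^{-1}\mathbb EVV^T\ \ \text{(SMF-H)}.\tag{14}$$

**Step 2: $\mathbb EVV^T\succ0$.** For SMF-W, if $v^TV=0$ for a unit vector $v$, then (14) gives $v^TS=0$ and $\beta^Tv=0$. This contradicts Lemma A.1.

For SMF-H, choose a minimizer for which $\dim\mathrm{span}(h)$ is largest. Suppose this dimension is less than $r$. After a rotation, $h_r=0$. Let a superscript $\circ$ denote deletion of the last coordinate or column. The last coordinate contributes $-\xi(\Sigma_0)_{rr}\ge-\xi\delta$ to (9), so the remaining terms sum to at most $P_r+\xi\delta$. If $\dim\mathrm{span}(a,h^\circ)\le r-1$, this gives $P_{r-1}\le P_r+\xi\delta$, contrary to (7).

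Otherwise, there is $\zeta\in\mathrm{span}(a,h^\circ)$ with $\mathbb E\zeta^2=1$ that is orthogonal to $h$. By Step 1 it is also orthogonal to $\Delta$. Choose a unit vector $u$ with $(R^\circ)^Tu=0$ and $\mathbb E[\zeta\,u^TZ]\ge0$. Let $\Pi$ be the projection on the range of $R^\circ$. Replace the last column of $w$ by $[0\,\|\,u]$, and replace $\Xi$ by $\Pi\Xi+\sqrt\delta\,\zeta u$. This is feasible because $\Pi\Xi$ is a linear function of $\Delta^\circ$.

Now $S^\circ$ is unchanged and $S_r=u^TZ+\sqrt\delta\,\zeta$. Set $h_r=\zeta\,\mathbb E[\zeta S_r]$. The vector $(a,h)$ still takes values in an $r$-dimensional subspace, and the last coordinate contributes $-\xi(\mathbb E\zeta S_r)^2\le-\xi\delta$. We have obtained a minimizer with larger $\mathrm{span}(h)$, a contradiction. Hence $\mathbb Ehh^T\succ0$, which also shows that $\mathcal A$ is a graph.

**Step 3: $R$ is invertible.** Suppose $R^Tu=0$ with $\|u\|=1$, and let $\Pi$ be the projection on the range of $R$. Take any $\zeta$ orthogonal to $\Delta$ with $\mathbb E\zeta^2=1$. Both $\Pi\Xi\pm\sqrt\delta\,\zeta u$ are feasible and give the same $\Delta$, so both satisfy (13). Multiplying its second equation by $u^T$ gives
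$$\mathbb E\big[(u^TZ\pm\sqrt\delta\,\zeta)V\big]=0,$$
so $\mathbb E[\zeta V]=0$. Therefore $\mathrm{span}(V)\subseteq\mathrm{span}(\Delta)$, which has dimension less than $r$. This contradicts Step 2.

Put $K=R^{-1}\tilde KR^{-T}\succeq0$ and $\Gamma=\xi I+K$. Then (12) and (13) give
$$V=\Gamma\Delta,\qquad K\Sigma_0=0,\qquad \mathbb E[R^{-1}ZV^T]=\Lambda-\delta\Gamma .\tag{15}$$

**Step 4: $K\succ0$.** Suppose $Kv=0$ with $\|v\|=1$. For SMF-W, $V=\Gamma\Delta$ gives $2\xi\,v^T\Omega=v^T\nabla c_\theta(z,S)$. The right side is bounded, while the left side has an independent nondegenerate Gaussian summand. This is impossible.

For SMF-H, (14) and (15) give
$$\Lambda=\xi^{-1}\Gamma(\mathbb E\Delta\Delta^T+\Sigma_0)\Gamma=(\delta/\xi)\Gamma Q\Gamma .$$
With $e=R^{-T}v$, the last identity of (15) yields
$$\mathbb E[(e^TZ)(v^TV)]=\delta\xi\,(v^TQv-1)\le0 .\tag{16}$$
Resample the component of $Z$ along $e$, and mark the resulting variables with hats. Then $\Omega-\hat\Omega=v\,e^T(Z-\hat Z)/\|e\|^2$. So the left side of (16) equals
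$$\tfrac12\xi\|e\|^2\,\mathbb E\big[(\Omega-\hat\Omega)^T(h-\hat h)\big].$$
Optimality in (4), together with $\Delta=\xi\Gamma^{-1}h$, gives
$$\Omega=K\Gamma^{-1}h+\frac1{2\xi}\nabla_h\big[\ell(y,\beta^Th+\gamma^Tx')+\lambda\|\beta^Th\|^2\big].\tag{17}$$
Thus $\Omega$ is the Lipschitz gradient of a convex function of $h$. Consequently $(\Omega-\hat\Omega)^T(h-\hat h)\ge C^{-1}\|\Omega-\hat\Omega\|^2>0$ almost surely. This contradicts (16).

**Step 5: Conclusion.** Since $K\succ0$, we have $\Sigma_0=0$, and (11) follows. The equation $V=\Gamma\Delta$ is the optimality condition for (8). Differentiating it gives
$$J=M\Gamma-I,\qquad M=\big(K+\tfrac12\nabla^2c_\theta(z,S)\big)^{-1},\qquad 0\prec M\preceq K^{-1}.\tag{18}$$
In particular $T:=\Gamma J$ is symmetric. Gaussian integration by parts in (15) gives $\Gamma\bar J=\Lambda-\delta\Gamma$. Finally, (13) gives $\mathbb Ef\Delta^T=m\Lambda\Gamma^{-1}=m(\bar J^T+\delta I)$. ∎

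**Proof of Theorem 3.4 for SMF-W.** Take $D=\Gamma^{-1}K\Gamma^{-1}\succ0$. By (18), $MKM\preceq M$. Using $K=\Gamma-\xi I$, we get
$$\Gamma JDJ^T\Gamma=(\Gamma M-I)K(M\Gamma-I)\preceq\Gamma M\Gamma-\Gamma MK-KM\Gamma+K=\xi(I+J+J^T)-T .$$
Take expectations and use $\mathbb ET=\Lambda-\delta\Gamma$:
$$\delta\,\Gamma(D-\mathcal L(D))\Gamma\succeq\Lambda-\xi\big((1+\delta)I+\bar J+\bar J^T\big).$$
By (10) and Gaussian integration by parts,
$$\mathbb E\,\Omega\Delta^T=m^Tm(\bar J^T+\delta I)+Q\bar J^T=\bar J^T+\delta m^Tm .$$
Also $\mathbb E\,\Omega\Omega^T=m^T\mathbb E[ff^T]m+Q$ and $\mathbb E\Delta\Delta^T=\delta Q$. Therefore
$$\mathbb ESS^T=(1+\delta)I+\bar J+\bar J^T+m^T(\mathbb Eff^T-I+\delta I)m .$$
Now (11) and Assumption 3.1 give
$$\delta\,\Gamma(D-\mathcal L(D))\Gamma\succeq\lambda\beta\beta^T+\xi\delta\,m^Tm .$$
The right side is positive definite by Lemma A.1. So $\mathcal L(D)\preceq\rho_0D$ for some $\rho_0<1$. Since $\mathcal L$ preserves the semidefinite order, its spectral radius is at most $\rho_0$. ∎

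**Proof of Theorem 3.4 for SMF-H.** Take $D=\xi^{-1}K\Gamma^{-1}\succ0$. The matrix $T$ is the Jacobian of $V=\xi h$ in $\Omega$. Differentiating (17) gives
$$T^{-1}=D+\beta B\beta^T,\qquad B=(\nabla^2\ell+2\lambda I)/(2\xi^2)\succ0 .$$
Thus $J$ is invertible and $TDT=T-T\beta B\beta^TT$. By (10) and (11),
$$\mathbb ET=\delta\,\Gamma(D-\xi^{-1}m^Tm)\Gamma .$$
Combining these identities,
$$D-\mathcal L(D)=\xi^{-1}m^Tm+\delta^{-1}\mathbb E[J\beta B\beta^TJ^T]\succeq0 .\tag{19}$$
So the spectral radius is at most one.

Suppose it equals one. The Perron–Frobenius theorem for the semidefinite cone, applied to the adjoint of $\mathcal L$, gives a nonzero $Y\succeq0$ with $Y=\delta^{-1}\mathbb E[J^TYJ]$. Let $\mathcal V$ be the range of $Y$. Then $J^T\mathcal V\subseteq\mathcal V$ almost surely, with equality because $J$ is invertible. Pairing (19) with $Y$ gives $m\mathcal V=0$ and $\beta^TJ^T\mathcal V=0$ almost surely. Hence $m\mathcal V=0$ and $\beta^T\mathcal V=0$, contrary to Lemma A.1. ∎

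## B Exponential convergence of the iteration

We use the following case of state evolution for matrix-valued AMP ([13, Theorem 1]; [14, Theorem 1 and Section 3.3]).

Let $G$ have rows $g_i^T$. Let $W_\perp^0$ have independent $N(0,Q/p)$ rows, independent of the data, and let $\Delta^{-1}=0$. For a Lipschitz function $\chi$, applied row by row, consider
$$N^t=GW^t_\perp-\Delta^{t-1},\quad \Delta^t=\chi(z,f,N^t),\quad W_\perp^{t+1}=p^{-1}G^T\Delta^t-\delta^{-1}W_\perp^t\,\mathbb E[\partial_N\chi(z,f,N_t)]^T.\tag{20}$$
Here $(N_t)$ is a centered Gaussian sequence independent of $(z,f)$. With $\Delta_t=\chi(z,f,N_t)$, its covariances are
$$\mathbb EN_0N_0^T=Q,\qquad \mathbb EN_0N_t^T=0,\qquad \mathbb EN_sN_t^T=\delta^{-1}\mathbb E\Delta_{s-1}\Delta_{t-1}^T\qquad(s,t\ge1).$$
Then, for each fixed $t$, the empirical law of the rows of $(z,f,N^0,\dots,N^t)$ converges in probability, in quadratic Wasserstein distance, to the law of $(z,f,N_0,\dots,N_t)$. Also $(W_\perp^t)^TW_\perp^t\to\mathbb EN_tN_t^T$.

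**Lemma B.1.** *Let $r$ be essential, and run Algorithm 1 at rank $r$ with $\hat U=U$. There are $C$ and $\rho<1$ such that the orthonormalized iterate $W$ after $t$ steps satisfies $\mathcal E_n(W,\theta)\le P_r+C\rho^t+o_P(1)$.*

*Proof.* **Step 1: Reduction to (20).** Take $\chi(z,f,N)=\eta(z,m^Tf+N)$. By (10) and induction, $N_t\sim N(0,Q)$ for all $t$. So the expected Jacobian in (20) is $\bar J$.

Iteration (20) is then Algorithm 1 with the block $U^TW^t$ held equal to $m$. The update that Algorithm 1 would make to this block is
$$p^{-1}\sum_if_i(\Delta_i^t)^T-\delta^{-1}m\bar J^T,$$
which tends to $m$ by (10). The map $\eta$ is Lipschitz, $\|X\|_2=O_P(\sqrt n)$, and $U^TW^0\to m$. By induction, the two iterations differ by $o_P(1)$ in $W^t$ and by $o_P(\sqrt n)$ in $\Delta^t$. In particular $(W^t)^TW^t\to m^Tm+Q=I$.

**Step 2: Contraction.** Put $C_t=\mathbb EN_tN_{t+1}^T$, so $C_0=0$. Suppose $C_t$ is symmetric and $0\preceq C_t\preceq Q$. Then $N_t$ and $N_{t+1}$ are sums of a common $\bar N\sim N(0,C_t)$ and independent $N(0,Q-C_t)$ vectors. Hence
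$$C_{t+1}=\delta^{-1}\mathbb E\bar\Delta\bar\Delta^T,\qquad \bar\Delta=\mathbb E[\Delta_t\mid z,f,\bar N].$$
This matrix is again symmetric and lies between $0$ and $Q$. The Gaussian Poincaré inequality gives
$$Q-C_{t+1}=\delta^{-1}\mathbb E\,\mathrm{Cov}(\Delta_t\mid z,f,\bar N)\preceq\mathcal L(Q-C_t).$$
By Theorem 3.4, for some $\rho<1$,
$$\mathbb E\|\Delta_t-\Delta_{t-1}\|^2=2\delta\operatorname{tr}(Q-C_t)\le C\rho^{2t}.$$

**Step 3: The objective.** The rows of $X^TW^t$ have the limiting law of
$$(m^Tf+N_t+\Delta_t)-(\Delta_t-\Delta_{t-1}).$$
Jointly with $z$, the first term has the law of $S$. Since $\Sigma_0=0$, (9) gives $\mathbb E\psi_\theta(z,S)=P_r$. The claim follows from Step 2 and the bound $\|\nabla\psi_\theta(z,s)\|\le C(1+\|s\|)$. ∎

## C Analysis of the initialization

**Lemma C.1.** *Under Assumptions 3.1 and 3.2, Lemma B.1 also holds with the frame $\hat U$ of Algorithm 2.*

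*Proof.* Condition on the $z_i$, whose empirical second moments we may assume bounded. Then $A$ and $Y$ are independent, and $Y$ is $n^{-1/2}(I+U\Sigma U^T)^{1/2}$ times a standard Gaussian matrix. Put $\varepsilon'=n^{-1/4}$. With high probability $\|X\|_2,\|\tilde X\|_2\le C\sqrt n$, and there are $O(1/\varepsilon)$ groups.

**Step 1: Matching $Y$.** Each $\sigma_j$ is an $O(n^{-1/2})$-Lipschitz function of standard Gaussians and has the law of $\tilde\sigma_j$. By Gaussian concentration and a union bound, $\max_j|\sigma_j-\tilde\sigma_j|\le\varepsilon'$ with high probability.

For every group outside the lowest interval, let $v_I$ and $\tilde v_I$ be the corresponding right singular vectors. Choose an orthogonal matrix $O'$ with $\tilde v_I^TO'=O_I^Tv_I^T$ for all these groups. Within each group, the singular values of both matrices lie within $2\varepsilon$ of one number. In the lowest interval they are at most $2\varepsilon$. Therefore
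$$\|Y-O\tilde YO'\|_2\le C\varepsilon .$$

**Step 2: Matching $A$.** Write $|Y|=(YY^T)^{1/2}$. For the interval of a group $I$, choose $[0,1]$-valued, $(1/\varepsilon')$-Lipschitz functions $\varphi_I^\pm$ as follows. The function $\varphi_I^+$ equals $1$ within distance $\varepsilon'$ of the interval. The function $\varphi_I^-$ vanishes within distance $\varepsilon'$ of its complement in $[0,\infty)$. The two agree at distance more than $2\varepsilon'$ from its cut points. By Step 1,
$$\varphi_I^-(|Y|)\preceq u_Iu_I^T\preceq\varphi_I^+(|Y|),$$
and the same inequalities hold for the simulated data.

In Frobenius norm, $Y\mapsto|Y|$ is $\sqrt2$-Lipschitz [20], and a Lipschitz function keeps its constant when applied to symmetric matrices. So, on the event $\|X\|_2\le C\sqrt n$, the matrix $A^T\varphi_I^\pm(|Y|)A$ is an $O(n^{-1/4})$-Lipschitz function of the underlying Gaussians. Its law does not depend on the frame. With high probability it is therefore within $n^{-1/4}\log n$ of its simulated counterpart, for all intervals at once.

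Averaging over the shift $\tau$ gives
$$\mathbb E_\tau\sum_I\operatorname{tr}\big[A^T(\varphi_I^+-\varphi_I^-)(|Y|)A\big]\le C(\varepsilon'/\varepsilon)\|A\|^2 .$$
Since $n^{-1/4}\log n/\varepsilon\to0$, we conclude that
$$\sum_I\big\|A^Tu_Iu_I^TA-\tilde A^T\tilde u_I\tilde u_I^T\tilde A\big\|_*=o_P(1).$$
For matrices $A_1,A_2$ of equal size, the Procrustes formula and the Powers–Størmer inequality [21] give
$$\min_{O_1\ \mathrm{orthogonal}}\|A_1-O_1A_2\|^2\le\|(A_1^TA_1)^{1/2}-(A_2^TA_2)^{1/2}\|^2\le\|A_1^TA_1-A_2^TA_2\|_* .$$
Summing over the groups yields $\|A-O\tilde A\|=o_P(1)$.

**Step 3: Transfer.** We may generate $Y$ as a copy of itself times an independent Haar orthogonal matrix on the right. This rotation leaves $YY^T$, and hence $O$, unchanged. It multiplies $O'$ on the right. So we may take $O'$ to be Haar distributed and independent of $\tilde X$. Then
$$X^\dagger=\sqrt n\,(\tilde AB^T+\tilde YO'B_\perp^T)$$
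follows model (2) exactly, with frame $\tilde U$. By Steps 1 and 2, $\|O^TX-X^\dagger\|_2=o_P(\sqrt n)$.

Rotating $X$, $\hat U$ and $G_0$ by $O^T$ does not change the objective values of the iterates. The rotated frame is $\tilde U$, and $O^TG_0$ is standard Gaussian and independent of $X^\dagger$. For fixed $t$, replacing $O^TX$ by $X^\dagger$ changes $W^t$ and $\mathcal E_n$ by $o_P(1)$, by Lipschitz continuity. Lemma B.1 applies to $X^\dagger$. ∎

## D The lower bound

For a random probability measure on $\mathrm{St}(p',r)$, let $\langle\cdot\rangle$ denote the average over independent samples $W_1,W_2,\dots$. For a kernel $k$, write $k_{ij}=k(W_i,W_j)$. For a function $\varphi$ of $W_1,\dots,W_l$ with $|\varphi|\le1$, the error in the Ghirlanda–Guerra identity is
$$\mathrm{err}(k,l,\varphi)=\Big|\mathbb E\Big\langle\varphi\cdot\Big(l\,k_{1,l+1}-\sum_{i=2}^lk_{1i}-\mathbb E\langle k_{12}\rangle\Big)\Big\rangle\Big| .$$
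Let $\alpha(W,W')=\|W^TW'-W'^TW\|^2$.

**Lemma D.1** (Symmetry of overlaps). *For every $\epsilon>0$ there is $l_0=l_0(r,\epsilon)$ with the following property. If $\mathrm{err}(\alpha^j,l,\varphi)\le1/l_0$ for all $j,l\le l_0$ and all $\varphi$, then $\mathbb E\langle\alpha_{12}\rangle\le\epsilon$.*

*Proof.* Otherwise take counterexamples with $l_0\to\infty$, along which the law of $\alpha_{12}$ converges. Choose a continuity point $a>0$ of the limit with $\pi:=\lim\mathbb P(\alpha_{12}>a)>0$. Call two points adjacent if $\alpha>a$.

By polynomial approximation, the error also tends to zero for the kernel $\mathbf 1_{\{\alpha>a\}}$. Let $\pi_l$ be the limiting probability that $W_1$ is adjacent to all of $W_2,\dots,W_{l+1}$. Then $\pi_0=1$ and $l\pi_l=(l-1+\pi)\pi_{l-1}$. Hence $l\pi_l\to\infty$.

On the other hand, cliques have size at most some $N=N(r,a)$. To see this, fix $\iota>0$ and $l$. By Ramsey's theorem, a large clique contains $2l$ points whose overlaps $W_i^TW_j$, $i<j$, all lie within $\iota$ of one matrix $B$. Let $\bar W$ and $\bar W'$ be the averages of the first and last $l$ points. The numbers $\|\bar W\|^2$, $\|\bar W'\|^2$ and $\operatorname{tr}\bar W^T\bar W'$ all equal $\operatorname{tr}B+O(\iota+1/l)$. So $\|\bar W-\bar W'\|^2=O(\iota+1/l)$. Thus $B$ is within $O((\iota+1/l)^{1/2})$ of the symmetric matrix $\bar W^T\bar W$. For small $\iota$ and large $l$, this contradicts adjacency.

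Consider the set of points whose non-neighbors have mass at most $u$. It is covered by the non-neighborhoods of a maximal clique inside it, so its mass is at most $Nu$. Therefore
$$\pi_l\le\int_0^1l(1-u)^{l-1}Nu\,du=\frac N{l+1},$$
a contradiction. ∎

**Lemma D.2** (Gaussian comparison). *Let $p'/n\to\delta$, and let $g_i\sim N(0,I_{p'})$ be independent. Fix $\Gamma_0\succ0$ and $c_0>0$. Let $L_i:\mathbb R^r\to\mathbb R$ be deterministic $C^2$ functions with $c_0I-2\Gamma_0\preceq\nabla^2L_i\preceq CI$ and $\sum_i\|\nabla L_i(0)\|^2\le Cn$. Then*
$$\min_{W\in\mathrm{St}(p',r)}\frac1n\sum_iL_i(W^Tg_i)\ge\frac1n\sum_i\mathbb E\min_v\big[L_i(Z+v)+v^T\Gamma_0v\big]-\delta\operatorname{tr}\Gamma_0-o_P(1).$$

*Proof.* The left side has variance $O(1/n)$ by the Gaussian Poincaré inequality. It suffices to bound its mean.

**Step 1: Interpolation.** For $t\in[0,1)$ put
$$L_{i,t}(\omega)=\min_v\big[L_i(\omega+v)+v^T\Gamma_0v/(1-t)\big],$$
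and let $L_{i,1}=L_i$. These functions have uniformly bounded Hessians, and $\partial_tL_{i,t}=\frac14\nabla L_{i,t}^T\Gamma_0^{-1}\nabla L_{i,t}$. Let $Z_i\in\mathbb R^r$ and $G_1\in\mathbb R^{p'\times r}$ be independent standard Gaussians. For an $r\times r$ matrix $A\succeq0$, define
$$\mathcal H(W)=\sum_iL_{i,t}\big(\sqrt t\,W^Tg_i+\sqrt{1-t}\,Z_i\big)+\sqrt n\operatorname{tr}(W^TG_1A^{1/2}).$$

Fix $b\ge2$ and $\epsilon>0$, and take $l_0$ from Lemma D.1. The kernels $\|W^TW'\|^2$ and $v^TW^TW'v$ are positive semidefinite with constant diagonal, and so are their products. Also
$$\alpha=4\|W^TW'\|^2-\|W^TW'+W'^TW\|^2 .$$
So there are finitely many such kernels $k^{(j)}$, normalized to have diagonal $1$, whose span contains $\alpha,\dots,\alpha^{l_0}$ and the entries of $W^TW'+W'^TW$. Let $\zeta_j$ be independent centered Gaussian processes with these covariances. With $s=n^{1/3}$ and $dW$ the uniform probability measure, set
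$$\mathcal F=\log\int\exp\Big(-b\mathcal H(W)+s\sum_jx_j\zeta_j(W)\Big)dW,$$
$$\Psi(t)=\min_{A\succeq0,\;x}\Big\{-\frac{\mathbb E\mathcal F}{bn}+\frac14\operatorname{tr}(A\Gamma_0^{-1})+\frac{10s^2}{bn}\|x-\mathbf 1\|^2\Big\}.$$
Let $\langle\cdot\rangle$ refer to the Gibbs measure associated with $\mathcal F$.

The term with $G_1$ raises $\mathbb E\mathcal F$ by at most $b\sqrt{np'}\operatorname{tr}A^{1/2}$. The processes $\zeta_j$ raise it by at most $s^2\|x\|^2/2$. Hence the minimum is attained, and comparison with $A=0$ shows that the optimal $A$ is bounded. Gaussian integration by parts gives $|\partial_{x_j}\mathbb E\mathcal F|\le2s^2|x_j|$, so the optimal $x_j$ lie in $[10/11,10/9]$.

**Step 2: Identities at the minimizer.** Minimality in $x$ gives, for all $u$,
$$\mathbb E\mathcal F(x+u)\le\mathbb E\mathcal F(x)+u^T\nabla\mathbb E\mathcal F(x)+10s^2\|u\|^2.\tag{21}$$
In particular $\mathbb E\langle(\zeta_j-\langle\zeta_j\rangle)^2\rangle\le20$. The function $\mathcal F$ is convex in $x$. For bounded $x$ and $A$ it has variance $O(n)$, by the Poincaré inequality. Comparing $\partial_{x_j}\mathcal F$ with difference quotients of step $u\in(0,1]$ and using (21), we obtain
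$$s\,\mathbb E\big|\langle\zeta_j\rangle-\mathbb E\langle\zeta_j\rangle\big|=O(s^2u+\sqrt n/u).$$
The choice $u=n^{1/4}/s$ gives $\mathbb E\langle|\zeta_j-\mathbb E\langle\zeta_j\rangle|\rangle=O(n^{1/4})$.

Integration by parts in $\zeta_j$ shows that
$$\big|\mathbb E\langle\varphi\,(\zeta_j(W_1)-\mathbb E\langle\zeta_j\rangle)\rangle\big|=sx_j\,\mathrm{err}(k^{(j)},l,\varphi).$$
So all these errors are $O(n^{-1/12})$, uniformly in $t$. This remains true if $\varphi$ also depends on the $g_i$ and $Z_i$. By Lemma D.1, $\mathbb E\langle\alpha_{12}\rangle\le\epsilon$ for large $n$.

Put $\Pi=\frac12(W_1-W_2)^T(W_1-W_2)\succeq0$. Minimality in $A$, tested in the directions $vv^T$, gives
$$\tfrac14\Gamma_0^{-1}-\tfrac b2\,\mathbb E\langle\Pi\rangle\succeq0.\tag{22}$$

**Step 3: The derivative.** Let $D_i(W)$ be the gradient of $L_{i,t}$ at its argument in $\mathcal H(W)$. Put $Y_{jl}=n^{-1}\sum_iD_i(W_j)D_i(W_l)^T$. These matrices are bounded by a constant, uniformly in the $W_j$, outside an event that contributes $o(1)$ to the expectations below. Gaussian integration by parts gives
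$$-\frac{\partial_t\mathbb E\mathcal F}{bn}=\frac14\mathbb E\big\langle\operatorname{tr}(Y_{11}\Gamma_0^{-1})\big\rangle-\frac b2\,\mathbb E\big\langle\operatorname{tr}\big(Y_{12}^T(I-W_1^TW_2)\big)\big\rangle .$$
This is bounded uniformly in $t$, $A$ and $x$. So $\Psi$ is Lipschitz, and almost everywhere $\Psi'$ equals this expression at a minimizer.

The matrix $I-W_1^TW_2$ differs from $\Pi$ by a matrix of norm $\alpha_{12}^{1/2}/2$. Since $\Pi\succeq0$, we have $\operatorname{tr}(Y_{12}^T\Pi)\le\frac12\operatorname{tr}((Y_{11}+Y_{22})\Pi)$. Step 2 with $l=1$ gives
$$\mathbb E\langle\operatorname{tr}(Y_{11}\Pi)\rangle=\operatorname{tr}\big(\mathbb E\langle Y_{11}\rangle\,\mathbb E\langle\Pi\rangle\big)+o(1).$$
With (22), these facts imply $\Psi'\ge-Cb\sqrt\epsilon-o(1)$, where $C$ does not depend on $b$ or $\epsilon$.

**Step 4: The endpoints.** Completing the square gives
$$\tfrac14\operatorname{tr}(A\Gamma_0^{-1})-\sqrt{p'/n}\,\operatorname{tr}A^{1/2}\ge-(p'/n)\operatorname{tr}\Gamma_0 .$$
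Hence $\Psi(0)\ge n^{-1}\sum_i\mathbb EL_{i,0}(Z)-\delta\operatorname{tr}\Gamma_0-o(1)$.

At $t=1$, take $A=0$ and $x=0$. The Lipschitz constant of $\mathcal H$ has mean $O(n)$. A ball of radius $1/b$ in $\mathrm{St}(p',r)$ has measure at least $(Cb)^{-p'r}$. Thus
$$\Psi(1)\le\mathbb E\min_Wn^{-1}\sum_iL_i(W^Tg_i)+C\,\frac{\log b}{b}+o(1).$$
Let $n\to\infty$, then $\epsilon\to0$, then $b\to\infty$. ∎

## E Proofs of Theorems 3.3 and 4.1 and Corollary 4.2

We first show that
$$\inf_{W,\theta}\big[\mathcal E_n(W,\theta)-\Phi^*(\theta,U^TW)\big]\ge-o_P(1).\tag{23}$$
Every $W\in\mathrm{St}(p,r)$ has the form $Um+U_\perp W_0R$ with $W_0\in\mathrm{St}(p-d,r)$ and $w=[m\,\|\,R]\in\mathrm{St}(d+r,r)$. Fix $(\theta,w)$, and let $\tilde K$ be a Lagrange multiplier for the inner problem in (5). Condition on the $(z_i,f_i)$, and apply Lemma D.2 with
$$L_i(v)=\psi_\theta(z_i,\,m^Tf_i+R^Tv),\qquad \Gamma_0=\xi RR^T+\tilde K+\epsilon I .$$
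By the law of large numbers, its right side converges to the Lagrange dual function of that inner problem at $\tilde K+\epsilon I$. This value is at least $\Phi^*(\theta,m)-\delta r\epsilon$.

With high probability, $\mathcal E_n$ is $C$-Lipschitz in $(\theta,w)$, uniformly in $W_0$. Applying the bound on a fine finite net of parameters, and letting $\epsilon\to0$, proves (23).

**Proof of Theorem 3.3.** By (23), $\min\mathcal E_n\ge P_r-o_P(1)$.

Apply Lemma B.1 or Lemma C.1 at rank $r_*$. The first $r_*$ columns have value at most $P_{r_*}+C\rho^t+o_P(1)$. If $r_*=0$, this is the law of large numbers.

By interlacing, each appended column $u$ satisfies $\|X^Tu\|\ge\sigma_r(X)\ge\sigma_r(G)$, where $\sigma_r$ denotes the $r$th singular value. The Marchenko–Pastur law gives $\sigma_r(G)^2/n\ge e_+-o_P(1)$. The normalized value of the output is therefore at most
$$P_{r_*}-(r-r_*)\xi e_++C\rho^t+o_P(1)\le P_r+C\rho^t+o_P(1),$$
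by the definition of $r_*$. Increasing $C$ gives (ii). The version with $\hat U=U$ needs only Assumption 3.1, and letting $t\to\infty$ in it gives (i). ∎

**Proof of Theorem 4.1.** Comparison with the zero classifier shows that, with high probability, $\hat\theta$ lies in the compact set of Appendix A. By (23) and Theorem 3.3(i), $\Phi^*(\hat\theta,\hat m)\le P_r+o_P(1)$. Continuity and compactness give the first claim. The second follows from (2). ∎

**Proof of Corollary 4.2.** For $\mu^4\le\delta$, the overlap of $u$ with the top left singular vector of $X$ tends to zero [19]. This gives (i).

For (ii), put $\varsigma=2y-1$. Then $\Omega=\varsigma m\mu+N$, where $N$ is standard Gaussian and independent of $\varsigma$. For small $m$, take $\Delta=aN+\varsigma\delta m/\mu$, with $a>0$ chosen so that $\mathbb E\Delta^2=\delta(1-m^2)$. Put $\tau=\mathbb E[\varsigma S]=m(\mu^2+\delta)/\mu$. Then $a^2=\delta-\delta\tau^2/(\mu^2+\delta)$, and
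$$\mathbb ES^2=\tau^2+(1+a)^2=e_+-\tau^2\,\frac{\sqrt\delta-\mu^2}{\mu^2+\delta}+O(\tau^4).$$
Use $\log(1+e^{-v})\le\log2-v/2+v^2/8$ and minimize over $\beta$. This gives
$$P_1\le\log2-\xi e_++\tau^2\Big[\xi\,\frac{\sqrt\delta-\mu^2}{\mu^2+\delta}-\frac1{2e_++16\lambda}\Big]+O(\tau^4).$$
The bracket is negative and $P_0=\log2$. So $P_1<P_0-\xi e_+$, and rank one is essential.

At every feasible point, the Cauchy–Schwarz inequality and $\mu^2\le\sqrt\delta$ give
$$\mathbb E\Omega^2+2\mathbb E[\Omega\Delta]+\delta Q\le\Big(\sqrt{1+m^2\mu^2}+\sqrt{\delta(1-m^2)}\Big)^2\le e_+ .$$
Every minimizer therefore has $\mathbb Ec_\theta(z,S)<\log2$. By Jensen's inequality, $\beta\,\mathbb E[\varsigma S]>0$.

Gaussian integration by parts gives $\mathbb E[f\Delta]=\mu\mathbb E[\varsigma\Delta]+m\bar J$. Comparing with (10), $\mu\mathbb E[\varsigma\Delta]=\delta m$, so $\mathbb E[\varsigma S]=m(\mu+\delta/\mu)$. Thus $\beta m>0$ throughout the compact set $\mathcal M$.

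By Theorem 4.1, there is $m_0>0$ such that, with high probability, every global minimizer has $\hat\beta\hat m>0$ and $|\hat m|\ge m_0$. Its test accuracy is $\mathbb P(N<\mu|\hat m|)\ge\mathbb P(N<\mu m_0)>1/2$. ∎
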